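# Actively Learning Random Hemimetrics: How Much the Triangle Inequality Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singla, Tschiatschek and Krause (2016) proposed LearnHM, an algorithm that learns asymmetric distances among $n$ items from posted-price queries. Their first benchmark consists of $K$ clusters with independent random perturbations, projected onto the hemimetrics. We determine the sample complexity of this model up to logarithmic factors. Let $m=n/K$, and let $t$ be the target precision in units of $1/m$ times the range of the perturbation. For $t$ up to about $\frac12\ln m$, the answer is $\widetilde\Theta(n^2e^{-2t})$, which interpolates between $n^2$ and $nK$. The upper bound is attained by an algorithm that is correct on every hemimetric. The lower bound holds even for exact distance queries. Both design choices of LearnHM lose polynomial factors: the optimum under its stopping rule is $\widetilde\Theta(n^2e^{-t})$, and its query policy needs $\widetilde\Omega(n^2e^{-t/2})$ queries. In particular, LearnHM can need $\widetilde\Omega(n^{7/4})$ queries where $\widetilde O(n)$ suffice.

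## 1 Introduction

The cost to a user of switching from item $i$ to item $j$ can be modeled by a *hemimetric*, a distance that obeys the triangle inequality but need not be symmetric. Singla et al. (2016) learn such costs by offering prices and observing which are accepted. Their algorithm LearnHM keeps a lower and an upper bound on every distance and tightens them using the triangle inequality. It adds items one at a time and stops when all gaps are at most the precision $\epsilon$.

**Known guarantees.** For $K$ clusters of diameter zero and quantized distances, LearnHM needs $\widetilde O(nK)$ queries, and $\Omega(nK)$ are necessary. For clusters of positive diameter, the bound proved by Singla et al. exceeds $n^2$.

**Motivating instance.** Their first experiment uses clusters of positive diameter. Each ordered pair of restaurants gets a weight of $0.9$ if the cuisines differ, plus an independent uniform number in $[0,0.1]$. The weights are then projected onto the hemimetrics. Clustering does not determine these distances, but the projection makes many triangle inequalities tight. We ask how many queries this can save, and how much of the saving LearnHM obtains.

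### 1.1 Our Approach and Main Contributions

Let $\rho$ be the range of the perturbation, and put $m=n/K$ and $t=m\epsilon/\rho$. Our results are as follows.

| Learner | Queries | $K$ fixed, $2t=\ln m-3\ln\ln m$ |
|---|---|---|
| Each pair learned independently | $\widetilde\Theta(n^2)$ | $\widetilde\Theta(n^2)$ |
| LearnHM | $\widetilde\Omega(n^2e^{-t/2})$ | $\widetilde\Omega(n^{7/4})$ |
| Best with the stopping rule of LearnHM | $\widetilde\Theta(n^2e^{-t})$ | $\widetilde\Theta(n^{3/2})$ |
| Best possible | $\widetilde\Theta(n^2e^{-2t})$ | $\widetilde\Theta(n)$ |

**A tight lower bound.** No learner beats the last row, even if it knows the clusters, receives exact distances, and may fail with probability $1/3$.

**An optimal algorithm.** Our algorithm HubLearn attains this bound. It always outputs a hemimetric of the required precision, and only its cost depends on the random model.

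**Polynomial separations.** Stopping at gap $\epsilon$ rather than $2\epsilon$ costs one extra query in a single binary search. Here it costs a factor of up to $\widetilde\Theta(\sqrt n)$. The order in which LearnHM asks its queries costs a further polynomial factor.

## 2 Problem Statement

**Hemimetrics and queries.** A hemimetric is a matrix $D\in[0,r]^{n\times n}$ with zero diagonal and $D_{ij}\le D_{iv}+D_{vj}$ for all $i,j,v$. A query $(i,j,c)$ returns $\mathbf 1(c\ge D_{ij})$. Responses are noise-free.

**Bounds.** Matrices $L,U$ are *valid* if $L\le D'\le U$ for every hemimetric $D'$ consistent with the responses. We use two $O(n^3)$-time routines of Singla et al. U-Proj replaces a nonnegative matrix by its shortest-path distances. LU-Proj tightens valid bounds to valid bounds satisfying
$$U_{ij}\le U_{is}+U_{sj},\qquad L_{ij}\ge\max(L_{sj}-U_{si},\,L_{is}-U_{js})\qquad\text{for all }i,j,s.\tag{1}$$

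**Random instance.** Fix $0<\rho\le\frac12$ and $\beta>0$. Partition the items uniformly at random into $K\ge1$ clusters of size $m\ge n^\beta$. Give each arc an independent uniform weight in $[0,\rho]$, and add $1-\rho$ if it joins different clusters. Let $D$ be the shortest-path distance. This is the model *YelpM*$^1$ of Singla et al., with equal cluster sizes and with their "closest metric" taken to be the decrease-only projection of Brickell et al. (2008).

**Units.** From now on, all distances are multiplied by $m/\rho$. An arc $(i,j)$ from cluster $A$ to cluster $B$ then has weight $w_{AB}+\xi_{ij}$. Here the *noise* $\xi_{ij}$ is uniform on $[0,m]$, $w_{AA}=0$, and $w_{AB}=w:=m(1-\rho)/\rho\ge m$ for $A\ne B$. The range is $r=w+m$ and the precision is $t$.

A shortest path from $A$ to $B$ changes cluster once if $A\ne B$, and never if $A=B$. We write $d(i,j)=D_{ij}-w_{AB}$ for its total noise.

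**Objective.** The learner must output $\hat D$ with $\|\hat D-D\|_\infty\le t$. It follows the *gap rule* if it stops only with valid bounds satisfying $U-L\le t$, as LearnHM does.

**Notation.** Let $\ell=\ln m$ and $k=\lceil\ell^2\rceil$, and assume that $m$ is large. We write $a\lesssim b$ for $a\le b+O(\ln\ell)$, and $a\approx b$ if also $b\lesssim a$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ell$. All implied constants depend only on $\rho$ and $\beta$.

## 3 Warmup: Overview of our Approach

This section is heuristic, and all proofs are in the appendices. Take $K=1$. A typical ball of radius $a$ contains about $e^a$ items, so a typical distance is about $\ell$.

**What one query can detect.** Suppose an arc $(u,v)$ is shortened to length $\ell-\tau$. This changes $D_{ab}$ only if $D_{au}+D_{vb}\lesssim\tau$. One query therefore watches about $e^\tau$ of the $n^2$ arcs. A learner of precision $t$ cannot overlook a change larger than $2t$, which suggests $n^2e^{-2t}$ queries.

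**What landmarks can certify.** Measure every item against $ne^{-\tau}$ random landmarks. A typical item $i$ has a landmark $s$ with $D_{si}\lesssim\tau$. Then (1) gives $L_{ij}\gtrsim\ell-\tau$ for most $j$. Measuring the remaining pairs reveals all short arcs, and paths of short arcs give $U_{ij}\lesssim\ell$.

**Atypical items.** Some items are at distance $\Theta(\ell)$ from all others, which is the same order as $t$. The error is measured in $\|\cdot\|_\infty$, so they cannot be ignored. They need polynomially more landmarks, and we show that they are just rare enough for this to be affordable.

## 4 HubLearn: Proposing Queries and Stopping

### 4.1 Hub Distances

For an item $i$ in cluster $A$, let $x_i$ be the $k$-th smallest of the values $d(i,s)$, $s\in A$. Let $y_i$ be the $k$-th smallest of the values $d(s,i)$, $s\in A$. The sum $z_i=x_i+y_i$ measures how isolated $i$ is. For each cluster $C$, define
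$$X_i^C=\min_{u\in C}(D_{iu}+x_u),\qquad Y_j^C=\min_{u\in C}(y_u+D_{uj}),\qquad \Gamma_{ij}=\ell+\min_C\,(X_i^C+Y_j^C).\tag{2}$$
Informally, $\Gamma_{ij}$ is the cost of travelling from $i$ to $j$ through the bulk of some cluster, which acts as a hub. The algorithm looks for the pairs that are much closer than this.

### 4.2 The Algorithm

To *measure* a pair is to locate its distance within $1/n$ by bisection, using $O(\log n)$ queries. No pair is measured twice. The algorithm is given $m$ and $w$. It uses sufficiently large constants $c_1,c_2$ and the parameter $\tau=\min(2t,\ell)-c_2\ln\ell$. If $\tau<0$, it goes directly to step 6.

**Algorithm 1: HubLearn**

1. Group the items. Compare each with one representative of every existing group at price $w/2$. It joins the first group for which the offer is accepted, and otherwise starts a new group.
2. In each group $C$, draw a sequence of independent uniform *landmarks*. Measure every item against the first $k$ of them, in both directions. Let $\hat X_i^C+\ell$ and $\hat Y_i^C+\ell$ be the medians of the measured distances from and to $i$. Define $\hat\Gamma$ from these as in (2), and put $\hat z_i=\hat X_i^A+\hat Y_i^A$ for $i\in A$.
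3. Measure each item $i$, in both directions, against the first $h_i=\lceil\ell^{c_1}me^{\hat z_i-\tau}\rceil$ landmarks of every group. If $h_i\ge m$, use the whole group.
4. Run LU-Proj. Then measure every pair $i\ne j$ with $L_{ij}<\hat\Gamma_{ij}-\tau$.
5. Run LU-Proj and put $\hat D=\text{U-Proj}(\min(U,L+t))$. If $\hat D\ge U-t$, return $\hat D$.
6. Measure all pairs, run LU-Proj, and return $U$.

Minima and inequalities between matrices are entrywise. The *gap variant* uses $\tau=\min(t,\ell)-c_2\ln\ell$, and in step 5 returns $U$ if $U-L\le t$.

## 5 Performance Analysis

### 5.1 Sample Complexity and Runtime

**Theorem 1.** *Let $t\ge1$. On every hemimetric, HubLearn and its gap variant return a hemimetric of precision $t$. On the random instance, their expected numbers of queries are, respectively,*
$$\widetilde O(n^2e^{-2t}+nK)\qquad\text{and}\qquad\widetilde O(n^2e^{-t}+nK).$$

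The proof is in Appendix B. Both algorithms use a constant number of projections and run in time $O(n^3)$.

### 5.2 Lower Bound for All Learners

**Theorem 2.** *There is a constant $c_3$ such that the following holds for $0<2t\le\ell-3\ln\ell$. A randomized adaptive learner making at most $n^2e^{-2t}/\ell^{c_3}$ queries to the random instance attains precision $t$ with probability at most $\frac12+o(1)$. This holds even if it knows the partition, each query returns $D_{ij}$ exactly, and the output may be any matrix.*

**Corollary 1.** *For $0<t\le\ell-3\ln\ell$, every learner that follows the gap rule makes $\widetilde\Omega(n^2e^{-t})$ queries in expectation.*

Both are proved in Appendix C. Since $nK=n^2e^{-\ell}$, they match the two bounds of Theorem 1 for $t\ge1$ in the stated ranges.

### 5.3 Lower Bound for LearnHM

Call a learner *sweeping* if it visits $a=2,\dots,n$ in order and, for each $a$, visits $b=1,\dots,a-1$ in order. At $(a,b)$ it may query only the pairs $(a,b)$ and $(b,a)$. It moves on only when both have valid bounds with gap at most $t$. LearnHM with its policy QClique is sweeping, and so is its faster variant.

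**Theorem 3.** *For $0<t\le\ell$, every sweeping learner makes $\widetilde\Omega(n^2e^{-t/2})$ queries in expectation on the random instance. This holds even if queries return exact distances.*

The proof is in Appendix D. Better prices or better projections therefore cannot close the gap to Theorem 1.

## 6 Related Work

### 6.1 Learning Hemimetrics

The query model, the projections and the benchmark are due to Singla et al. (2016). We know of no earlier subquadratic upper bound for the random model at the precisions considered here, and of no earlier superlinear lower bound for fixed $K$.

### 6.2 Reconstruction from Distance Queries

Kannan et al. (2018) study the reconstruction of unweighted graphs from distance queries. Mathieu and Zhou (2023) reconstruct random regular graphs by querying random landmarks and then all remaining candidate pairs. Steps 3 and 4 follow their scheme.

The closest work in technique is that of Krivelevich and Zhukovskii (2024), who obtain tight bounds for binomial random graphs of constant diameter. They let the number of landmarks depend on the vertex, and they prove their lower bound by counting the edges whose insertion a query could detect. We use both ideas. Our setting differs in that distances are weighted and directed, the goal is additive approximation, and balls of equal radius differ in size by polynomial factors.

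Random weights also appear in Goodrich et al. (2025), who learn graphs exactly by combining several types of query. Karntikoon et al. (2024) probe random edge weights to estimate a single distance.

### 6.3 Random Shortest Paths

A single cluster is first-passage percolation on a complete digraph. The description of Dijkstra's algorithm by independent exponential waiting times, and the resulting growth of balls, are classical; see Janson (1999) and Bringmann et al. (2015). Lemma 1(a) and (b) are estimates of this standard kind.

## 7 Conclusions

On randomly perturbed clusters, the triangle inequality saves a factor of $e^{2t}$ up to logarithmic factors, until the cost reaches $nK$. The gap rule obtains the square root of this saving, and LearnHM obtains at most its fourth root. Our bounds are asymptotic, and we have not optimized the logarithms. We leave open the exact exponent of LearnHM, and the optimum for $2t>\ln m$ when $K$ is large.

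## A Geometry of the Random Instance

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\ell^2)}$. Since $m\ge n^\beta$, this survives union bounds over $n^{O(1)}$ events.

Reversing all arcs preserves the distribution and exchanges $x,X$ with $y,Y$. Every statement below therefore has a *mirror image*, which we also use.

For $j\in A$, order the items $s\in A$ by $d(s,j)$. The position of $s$ is its *rank towards $j$*, and $y_j(p)$ denotes the distance at rank $p$. Let $Z_j^-$ be the set of the first $k$ items. The mirror notions are *rank from $j$* and $Z_j^+$. An item is *ordinary* if $x_j,y_j\le5\ln\ell$. The triangle inequality gives
$$y_j\le y_s+d(s,j)\qquad(s,j\in A).\tag{3}$$

**Lemma 1.** *W.o.p., every cluster $A$ has the following properties.*

*(a) $y_j\le\ell^2$ for all $j\in A$.*

*(b) $y_j(p)\approx y_j+\ln p$ for all $j\in A$ and $k\le p\le0.9m$.*

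*(c) All but $2m/\ell$ items of $A$ are ordinary.*

*(d) For every nonempty $S\subseteq A$, at least $0.9m$ items $s\in A$ satisfy $\min_{i\in S}(d(s,i)-y_i)\lesssim\ell-\ln|S|$.*

*(e) Any $i,j\in A$ are joined by a sequence of at most $m$ steps in $A$. Each step $(a,b)$ has $d(a,b)\lesssim x_a+y_b$, and these distances sum to $\lesssim x_i+y_j+\ell$.*

*In addition, (f) $\mathbb E\min(m,e^{z_i})=\widetilde O(1)$ for every item $i$.*

*Proof.* Write $\xi=m(1-e^{-E/m})$, where $E$ is exponential with mean $m$. Then $\xi\le E$, and $E\le\xi(1+O(\ell^2/m))$ whenever $\xi\le3\ell^2$. We prove the lemma for the weights $E$. By (a) and (e), the diameter is then at most $3\ell^2$ w.o.p. Returning to $\xi$ never increases a distance, and on this event it decreases each by $o(1)$. This preserves all the assertions.

Run Dijkstra's algorithm backwards from $j$. It inspects only arcs whose heads have been reached. By memorylessness, the waiting times are independent exponentials, with rate $p(m-p)/m$ when $p$ items have been reached.

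We use the following case of Bernstein's inequality. For a finite family of independent exponentials $E_p$, indexed by integers $p\ge p_0$ and with rates at least $p/10$,
$$\mathbb P\Big(\Big|\sum_p(E_p-\mathbb EE_p)\Big|>1\Big)\le2e^{-\Omega(p_0)}.\tag{4}$$

**(a), (b).** A sum of independent exponentials with rates $1,\dots,k-1$ is distributed as the maximum of $k-1$ standard exponentials. Hence
$$\mathbb P(y_j>a)\le ke^{-a(1-2k/m)},\tag{5}$$
even if up to $k$ other items are first deleted from $A$. This gives (a). The waiting times between ranks $k$ and $p\le0.9m$ have total mean $\ln(p/k)+O(1)$, so (4) gives (b).

**(c).** Fix $u\in A$. Choose $i_1,\dots,i_k$ independently and uniformly from $A$. Expose the sets $Z_{i_q}^-$ in turn, together with all arcs into them.

Before step $q$, let $V$ consist of $u$ and the earlier sets, so that $|V|\le k^2$. Consider a copy of the cluster in which the arcs with heads in $V$ are resampled. In the copy, $Z_{i_q}^-$ is a uniform $k$-subset, so it meets $V$ with probability at most $k^3/m$. If it avoids $V$, the exploration is the same in the copy and in the original. Conditionally on the past, therefore,
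$$\mathbb P(u\in Z_{i_q}^-)\le\frac{k^3}m,\qquad \mathbb P(y_{i_q}>5\ln\ell)\le\frac{k^3}m+\frac{2k}{\ell^5}\le\frac1{2\ell}.$$

Let $N$ count the items with $y_i>5\ln\ell$, and let $N_u$ count those with $u\in Z_i^-$. Multiplying the conditional bounds gives $\mathbb E(N/m)^k\le(2\ell)^{-k}$ and $\mathbb EN_u^k\le k^{3k}$. By Markov's inequality, w.o.p.
$$N\le m/\ell\qquad\text{and}\qquad N_u\le2k^3\ \text{ for all }u.\tag{6}$$
The first bound and its mirror image give (c).

**(d).** Fix a nonempty $S'\subseteq A$. Condition on the sets $Z_i^-$, $i\in S'$, and on the arcs inside their union $Z$. Suppose these sets are pairwise disjoint.

For $s\notin Z$ and $v\in Z_i^-$, the conditioning says only that the *residual* $E_{sv}+d(v,i)-y_i$ is positive. The residuals and the arcs outside $Z$ are thus independent exponentials of mean $m$. Explore backwards from $Z$ with these weights, starting at time zero. An item $s$ reached by time $T$ has $\min_{i\in S'}(d(s,i)-y_i)\le T$. By (4), at least $0.9m$ items are reached by time $\ell-\ln|S'|+O(1)$, except with probability $2e^{-\Omega(k|S'|)}$.

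There are at most $m^\sigma$ sets of size $\sigma$, and $\sum_{\sigma\ge1}m^\sigma e^{-\Omega(k\sigma)}=e^{-\Omega(k)}$. So w.o.p. the conclusion holds for every $S'$ whose sets $Z_i^-$ are disjoint. By (6), each $Z_i^-$ meets at most $2k^4$ of the sets $Z_{i'}^-$. Every $S$ therefore contains such an $S'$ with $|S'|\ge|S|/(2k^4)$, which proves (d).

**(e).** If $Z_i^+$ and $Z_j^-$ share an item $v$, use the sequence $i,v,j$. Otherwise, condition on both sets and on the arcs inside their union, and let $R$ be the rest of $A$. As in (d), the residuals from $Z_i^+$ to $R$, the residuals from $R$ to $Z_j^-$, and the arcs inside $R$ are independent exponentials.

Explore $R$ backwards from $Z_j^-$ until $\lceil m/2\rceil$ items are reached. Number the items in order of arrival, with $Z_j^-$ first. We make one change to the exploration: when $p$ items have been reached, arcs into the first $\lfloor p/\ell\rfloor$ items are no longer used. The waiting times then have rates
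$$(p-\lfloor p/\ell\rfloor)(m-k-p)/m.$$

Let $T_p$ be the arrival time of item $p$, with $T_p=0$ for $p\le k$. By (4), w.o.p. $T_p=\ln(p/k)+O(1)$ for all $p\ge k$. Hence $T_p\approx\ln p$ for all $p$. Item $p+1$ attaches to an item $q>p/\ell$, so the arc or residual it uses has length $T_{p+1}-T_q\lesssim0$.

There are $\Omega(km)$ residuals from $Z_i^+$ to reached items of $R$, so w.o.p. one of them is at most $1$. Let $u$ be its head. Step from $i$ to $u$, follow the exploration tree to its last item $u'$ in $R$, and step to $j$. The first step has distance at most $x_i+1$, the last has distance $\lesssim y_j$, and each other step has distance $\lesssim0$. The total is at most $x_i+1+T_{\lceil m/2\rceil}+y_j$.

**(f).** Exposing $Z_i^+$ and $x_i$ inspects only arcs with tails in $Z_i^+$. Deleting $Z_i^+\setminus\{i\}$ can only increase $y_i$, and the increased value depends only on arcs with other tails. So $z_i$ is dominated by a sum of two independent variables satisfying (5). This gives $\mathbb Ee^{(1-1/\ell)z_i}=O(k^2\ell^2)$. Finally, $\min(m,e^z)\le e\cdot e^{(1-1/\ell)z}$. ∎

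Part (b) has two consequences for $s,j\in A$ and real $a$:
$$|\{v\in A:d(v,j)\le y_j+a\}|=\widetilde O(1+e^a),\tag{7}$$
$$d(s,j)\gtrsim y_j+\ln p\quad\text{if $s$ is ordinary and has rank $p$ towards $j$.}\tag{8}$$
Ranks above $0.9m$ are covered by monotonicity. In (8), ranks below $k$ are covered by (3).

**Lemma 2.** *W.o.p., the following hold for all clusters $A,B$ and all $j\in B$.*

*(a) $w_{AB}\le Y_j^A\lesssim w_{AB}+y_j$, and $Y_j^B=y_j$.*

*(b) $D_{sj}\lesssim x_s+Y_j^A+\ell$ for all $s\in A$.*

*(c) $D_{sj}\approx Y_j^A+\ell$ for at least $0.8m$ items $s\in A$.*

*Proof.* For (b), let $u\in A$ attain $Y_j^A$, and apply Lemma 1(e) to $s$ and $u$. For the rest we consider two cases.

**C1: $A=B$.** Part (a) follows from (3), and (c) follows from Lemma 1(b).

**C2: $A\ne B$.** The arcs from $A$ to $B$ are independent of those inside the clusters. At least $km/2$ of them lead from an ordinary item to $Z_j^-$. W.o.p. one of these has noise at most $1$, which gives (a).

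Put $g=Y_j^A-w$, and for $u\in A$ put $\phi_u=\min_{v\in B}(\xi_{uv}+d(v,j))$. Then
$$d(s,j)=\min_{u\in A}(d(s,u)+\phi_u),\qquad \phi_u+y_u\ge g,\qquad g\lesssim y_j.$$
By Chernoff's bound, w.o.p. each $v\in B$ receives $O(k)$ arcs from $A$ with noise at most $2\ell^2$. Together with (7) and Lemma 1(a), this shows that $\widetilde O(e^a)$ items $u$ have $\phi_u\le g+a$, for each $0\le a\le\ell$.

Let $0\le b\le\ell$ be an integer. We count the items $s\in A$ with $d(s,j)\le g+b$. Group the possible minimizers $u$ by $a=\max(0,\lceil\phi_u-g\rceil)\in\{0,\dots,b\}$. Group $a$ has $\widetilde O(e^a)$ members. Each satisfies $\phi_u+y_u\ge g+a-1$, so by (7) it accounts for $\widetilde O(e^{b-a})$ items $s$.

The count is thus $\widetilde O(e^b)$, which is at most $m/10$ for some $b\approx\ell$. All other items of $A$ satisfy the lower bound in (c). By (b), all ordinary items satisfy the upper bound. ∎

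For $i\in A$ and $j\in B$, the two lemmas imply
$$d(i,j)\lesssim x_i+y_j+\ell,\qquad d(i,j)\le3\ell^2,\tag{9}$$
$$\Gamma_{ij}=\ell+\min(x_i+Y_j^A,\ X_i^B+y_j)<\ell+2w.\tag{10}$$
For (10), note that a cluster $C\notin\{A,B\}$ has $X_i^C+Y_j^C\ge2w$. When $A=B$, the formula reads $\Gamma_{ij}=\ell+x_i+y_j$.

## B Proof of Theorem 1

The proof rests on three lemmas. In them, we fix an instance satisfying the conclusions of Lemmas 1(a)–(e) and 2, and assume $0\le\tau\le\ell-c_2\ln\ell$.

By (9), step 1 finds the clusters. By Lemma 2(c) and Chernoff's bound, w.o.p. $\hat X\approx X$ and $\hat Y\approx Y$. Hence $\hat\Gamma\approx\Gamma$ and $\hat z\approx z$. The implied constants do not depend on $c_1$ or $c_2$.

**Lemma 3.** *There is a constant $c_4$ such that $\min(D,\Gamma-a)$ is a hemimetric for every $0\le a\le\ell-c_4\ln\ell$.*

*Proof.* The matrix is nonnegative because $\Gamma\ge\ell$. From (2), we have $\Gamma_{ij}\le D_{iv}+\Gamma_{vj}$ and $\Gamma_{ij}\le\Gamma_{iv}+D_{vj}$. It remains to show that
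$$\Gamma_{ij}+\ell\lesssim\Gamma_{iv}+\Gamma_{vj}.$$
Let $i\in A$ and $j\in B$.

**C1: $v\in A$.** Here $\Gamma_{iv}\ge\ell+x_i$. For every $C$, the mirror image of Lemma 2(a) gives $X_i^C\lesssim w_{AC}+x_i\le X_v^C+x_i$. Hence $\Gamma_{ij}\lesssim x_i+\Gamma_{vj}$, as required.

**C2: $v\in B$.** This is the mirror image of C1.

**C3: $v\notin A\cup B$.** The right side is at least $2\ell+2w$, and (10) applies. ∎

**Lemma 4.** *W.o.p., the number of pairs measured in steps 3 and 4 is*
$$\widetilde O\Big(K\sum_i\min(m,me^{z_i-\tau})\Big).$$

*Proof.* For step 3, this follows from $\hat z\approx z$.

For step 4, fix an item $j$, a cluster $A$, and an integer $0\le z\le z_j$. Put $\sigma_z=\lceil\ell^{c_5}me^{z-\tau}\rceil$ for a large constant $c_5$. We claim that fewer than $\sigma_z$ items $i\in A\setminus\{j\}$ with $\lfloor z_i\rfloor=z$ have $L_{ij}<\hat\Gamma_{ij}-\tau$.

Choose $c_1$ large in terms of $c_5$. Then step 3 measures $j$, and every item with $\lfloor z_i\rfloor=z$, against the first $k\sigma_z$ landmarks of $A$.

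Let $S\subseteq A\setminus\{j\}$ be any set of $\sigma_z$ items with $\lfloor z_i\rfloor=z$. By Lemmas 1(d) and 2(c), at least $0.7m$ items $s\in A$ satisfy both
$$D_{sj}\gtrsim Y_j^A+\ell\qquad\text{and}\qquad D_{si}\lesssim y_i+\ell-\ln\sigma_z\ \text{ for some }i\in S.$$
The first $k\sigma_z$ landmarks miss all these items with probability at most $0.3^{k\sigma_z}$. There are at most $m^{\sigma_z}$ sets $S$, so w.o.p. each has such a landmark $s$. For the corresponding $i\in S$, (1) and (10) give
$$L_{ij}\ge D_{sj}-D_{si}-\tfrac2n\gtrsim Y_j^A-y_i+\ln\sigma_z\ge\Gamma_{ij}-\tau-1+c_5\ln\ell.$$
For large $c_5$, this implies $L_{ij}\ge\hat\Gamma_{ij}-\tau$. Every set $S$ contains such an item, which proves the claim.

Sum over $z\le z_j$. Step 4 measures $\widetilde O(\min(m,me^{z_j-\tau}))$ pairs $(i,j)$ with $i\in A$ and $z_i\le z_j$. The mirror argument covers the pairs with $z_j\le z_i$. ∎

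**Lemma 5.** *There is $\gamma=O(\ln\ell)$, independent of $c_2$, such that w.o.p. the bounds in step 5 satisfy*
$$F-1\le L\le U\le F+\tau+2\gamma$$
*for some hemimetric $F\le D$.*

*Proof.* Since $L\le D$, every pair $i\ne j$ with $D_{ij}<\hat\Gamma_{ij}-\tau$ has been measured. Since $\ell-\tau\ge c_2\ln\ell$, for large $c_2$ this includes each pair shown below to have $D_{ij}\lesssim\Gamma_{ij}-\ell$. We first prove that $U\lesssim\Gamma$.

**C1: $i,j$ lie in the same cluster.** All steps of the sequence in Lemma 1(e) have been measured, with total error at most $1$. Thus $U_{ij}\lesssim x_i+y_j+\ell=\Gamma_{ij}$.

**C2: $i\in A$ and $j\in B\ne A$.** Let $u\in A$ attain $Y_j^A$. By Lemma 2(a), $X_u^B+y_j\ge w+y_j\gtrsim Y_j^A$. Then (10) gives $\Gamma_{uj}-\ell\gtrsim Y_j^A\ge D_{uj}$, so $(u,j)$ has been measured. Using C1,
$$U_{ij}\le U_{iu}+U_{uj}\lesssim x_i+y_u+\ell+D_{uj}=\ell+x_i+Y_j^A.$$
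The mirror argument gives $U_{ij}\lesssim\ell+X_i^B+y_j$. Hence $U_{ij}\lesssim\Gamma_{ij}$.

Choose $1\le\gamma=O(\ln\ell)$ with $|\hat\Gamma-\Gamma|\le\gamma$ and $U\le\Gamma+\gamma$. Put $F=\min(D,\Gamma-\tau-\gamma)$. For large $c_2$, this is a hemimetric by Lemma 3.

A measured pair has $L_{ij}\ge D_{ij}-1$. Any other pair $i\ne j$ has $L_{ij}\ge\hat\Gamma_{ij}-\tau\ge F_{ij}$. Thus $L\ge F-1$.

If $D_{ij}<\Gamma_{ij}-\tau-\gamma$, then the pair is diagonal or measured, and $U_{ij}\le F_{ij}+1$. Otherwise, $U_{ij}\le\Gamma_{ij}+\gamma=F_{ij}+\tau+2\gamma$. ∎

**Proof of Theorem 1.** On every input, a matrix returned in step 5 is a hemimetric with
$$D-t\le U-t\le\hat D\le L+t\le D+t.$$
Step 6 and the gap variant return the hemimetric $U$ only when $U-L\le t$. This proves correctness.

The number of queries never exceeds $O(n^2\log n)$. If $\tau<0$, then $t=O(\ln\ell)$ and this is the claimed bound. So assume $\tau\ge0$.

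We show that w.o.p. the test in step 5 succeeds. Consider a path from $i$ to $j$ with weights $\min(U,L+t)$. If all its weights come from $U$, its length is at least $U_{ij}$. Otherwise, we use $U\ge F$ and $L+t\ge F+(t-1)$. By Lemma 5, for large $c_2$ the length is then at least
$$F_{ij}+t-1\ge U_{ij}-\tau-2\gamma+t-1\ge U_{ij}-t.$$
In the gap variant, Lemma 5 directly gives $U-L\le\tau+2\gamma+1\le t$.

Steps 1 and 2 use $\widetilde O(nK)$ queries. Since $me^{-\tau}\ge1$, we have
$$\min(m,me^{z_i-\tau})\le me^{-\tau}\min(m,e^{z_i}).$$
By Lemmas 4 and 1(f), steps 3 and 4 therefore use $\widetilde O(Knme^{-\tau})=\widetilde O(n^2e^{-\tau})$ queries in expectation. The failure events add $o(1)$. Substituting the two values of $\tau$ gives the two bounds. ∎

## C Proofs of Theorem 2 and Corollary 1

Fix the partition. Let $\mathcal P$ be the set of ordered pairs in different clusters if $K\ge2$, and of all ordered pairs of distinct items if $K=1$. In both cases, $|\mathcal P|\ge n^2/2$.

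Any $p$ distinct arcs have total noise at most $a$ with probability at most $(a/m)^p/p!$. Between distinct items $u,v$, at most $pm^{p-1}$ paths have $p$ arcs and change cluster at most once. Summing over $p$ gives $\mathbb P(d(u,v)\le a)\le ae^a/m$. In particular,
$$\mathbb P\big(d(u,v)\le\ell-2\ln\ell\big)\le1/\ell.\tag{11}$$

**Proof of Theorem 2.** Put $\theta=\ell-2\ln\ell-2t-1\ge0$. Choose $(u,v)$ uniformly from $\mathcal P$, independently of the noise and of the learner's coins. Replace $\xi_{uv}$ by a uniform value in $[\theta,\theta+1]$, and call the resulting instance $D'$.

*The instances have almost the same law.* Let $N$ count the arcs of $\mathcal P$ with noise in $[\theta,\theta+1]$. The modified noise vector has density $N/\mathbb EN$ with respect to the original. Here $N$ is binomial with mean $|\mathcal P|/m\ge n/2$. The total variation distance is therefore $O(n^{-1/2})$.

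*They require different outputs.* With probability $1-o(1)$, (8) and (9) hold, $u$ and $v$ are ordinary, and $d(u,v)>\ell-2\ln\ell$. On this event, the replacement shortens the arc and $D_{uv}-D'_{uv}>2t$.

*The learner sees no difference.* On the same event, suppose $D'_{ab}\ne D_{ab}$. Then a shortest path from $a$ to $b$ in the modified instance uses $(u,v)$. It changes cluster at most once, so $a$ is in the cluster of $u$ and $b$ is in the cluster of $v$. By (9),
$$d(a,u)+\theta+d(v,b)<d(a,b)\lesssim x_a+y_b+\ell.$$
Let $p$ be the rank of $u$ from $a$, and let $q$ be the rank of $v$ towards $b$. By (8) and its mirror image,
$$\ln p+\ln q\lesssim\ell-\theta\approx2t.$$
At most $M(1+\ln M)$ pairs of positive integers have product at most $M$. So, given $D$, each pair $(a,b)$ is affected in this way by only $\widetilde O(e^{2t})$ choices of $(u,v)$.

The queries that the learner makes on $D$ are independent of $(u,v)$. If there are at most $Q$ of them, the probability that any answer changes is at most $o(1)+\widetilde O(Qe^{2t}/n^2)$. For $Q=n^2e^{-2t}/\ell^{c_3}$ and large $c_3$, this is $o(1)$.

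Run the learner with the same coins on $D$ and $D'$. With probability $1-o(1)$, it returns the same matrix in both runs, and this matrix cannot be correct for both. The two success probabilities thus sum to at most $1+o(1)$. They differ by $o(1)$, which proves the theorem. ∎

**Proof of Corollary 1.** When such a learner stops, the matrix $(L+U)/2$ has precision $t/2$. By Theorem 2, it stops within $n^2e^{-t}/\ell^{c_3}$ queries with probability at most $\frac12+o(1)$. ∎

## D Proof of Theorem 3

We first bound what a sweeping learner knows on reaching $(a,b)$. The lemma is the usual extremal extension of a partially known distance function.

**Lemma 6.** *Let $P=\{1,\dots,b-1\}$. When a sweeping learner reaches $(a,b)$, all valid bounds satisfy*
$$U_{ab}\ge\min\Big(r,\ \min_{s\in P}(D_{as}+D_{sb})\Big),$$
$$L_{ab}\le\lambda:=\max\Big(0,\ \max_{s\in P}(D_{as}-D_{bs}),\ \max_{s\in P}(D_{sb}-D_{sa})\Big).$$

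*Proof.* Let $G$ consist of all arcs within $\{1,\dots,a-1\}$ and all arcs between $a$ and $P$, weighted by $D$. It contains every pair queried so far. Its shortest-path distance, capped at $r$, is a hemimetric that agrees with $D$ on the arcs of $G$. Its value at $(a,b)$ gives the first bound.

Now add the arc $(a,b)$ with weight $\lambda$. Consider a simple path that uses this arc and joins the endpoints of an arc of $G$.

**C1: $a$ is an interior vertex.** Its predecessor is some $s\in P$, and $D_{sa}+\lambda\ge D_{sb}$. So the two arcs can be replaced by the arc $(s,b)$ of $G$ without lengthening the path.

**C2: $a$ is the first vertex.** The path ends at some $s\in P$ and has length at least $\lambda+D_{bs}\ge D_{as}$.

The new capped distance therefore also agrees with all responses. Its value at $(a,b)$ is at most $\lambda$. ∎

**Proof of Theorem 3.** Put $h=\lfloor me^{-t/2}/\ell^{c_6}\rfloor$ for a large constant $c_6$. Fix $a>n/2$ and $b\le hK$. Let $A\ni a$ and $B\ni b$ be their clusters, and put $P'=P\cap(A\cup B)$.

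Over the random partition, $\mathbb E|P'|\le2h$ and $\mathbb P((a,b)\in\mathcal P)\ge\frac12$. So with probability at least $\frac14$, both $(a,b)\in\mathcal P$ and $|P'|\le8h$. Fix such a partition.

*The upper bound is large.* For $s\in P\setminus P'$, we have $D_{as}+D_{sb}\ge2w\ge r$. For $s\in P'$, this sum equals $w_{AB}+d(a,s)+d(s,b)$. Put $\mu=2\ell-\ln h-5\ln\ell$. By (11), we may assume $d(a,b)>\ell-2\ln\ell$. If $d(a,s)+d(s,b)\le\mu$, one of two cases occurs.

**C1: the two shortest paths meet only at $s$.** Together they form a simple path through $s$ that changes cluster at most once. At most $p^2m^{p-2}$ such paths have $p$ arcs. The probability of this case is therefore at most
$$(\mu^2+\mu)e^\mu/m^2=O(1/(h\ell^3)).$$

**C2: they share another vertex.** Cut out the closed walk through $s$. What remains is a walk from $a$ to $b$. So $s$ lies on a cycle within its cluster of noise at most $\mu-d(a,b)\le\mu':=\ell-\ln h-3\ln\ell$. At most $m^{p-1}$ such cycles have $p$ arcs. The probability of this case is therefore at most $e^{\mu'}/m=1/(h\ell^3)$.

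A union bound over $P'$ and Lemma 6 give $U_{ab}\ge w_{AB}+\mu$ with probability $1-o(1)$.

*The lower bound is small.* For $s\in P\cap B$, the rank of $b$ towards $s$ is uniform on $\{2,\dots,m\}$ by symmetry. With probability $1-o(1)$, all these ranks are at least $m/(h\ell)$, the items $a$ and $b$ are ordinary, and (8) and (9) hold. Then
$$D_{as}-D_{bs}\lesssim w_{AB}+(y_s+\ell)-\Big(y_s+\ln\frac m{h\ell}\Big)\approx w_{AB}+\ln h.$$
If there is an item $s\in P\setminus B$, then $K\ge2$ and $w_{AB}=w$. For such $s$, (9) gives $D_{as}-D_{bs}\le3\ell^2\le w_{AB}$. The mirror argument bounds $D_{sb}-D_{sa}$ in the same way. Lemma 6 now gives $L_{ab}\lesssim w_{AB}+\ln h$.

Together, with probability at least $\frac14-o(1)$,
$$U_{ab}-L_{ab}\ge2\ell-2\ln h-O(\ln\ell)\ge t+2c_6\ln\ell-O(\ln\ell)>t.$$
On this event, the learner must make a query at $(a,b)$. There are at least $nhK/2=\widetilde\Omega(n^2e^{-t/2})$ choices of $(a,b)$, and summing over them proves the theorem. ∎
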